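# Nearest Neighbor Clustering with the Commute Distance: A Phase Transition in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor clustering assigns the data to $m$ random seeds and minimizes an objective function over unions of the resulting cells. It is known to be consistent for Euclidean cells, but on graphs it is run with the commute distance. We ask whether this version is consistent too. For neighborhood graphs in two dimensions with logarithmic average degree $k$, the answer changes at an explicit number of seeds. For uniform data this number is $e^{(\theta+o(1))k}$ with $\theta=0.0174\ldots$ Above it the cells are local, and below it a bounded number of seeds collects almost all points. For Lipschitz densities we determine the regions in which each behavior occurs. In particular, with $\log n$ seeds a single cell swallows the data. Our main tool is an estimate of every entry of the pseudo-inverse Laplacian with error $O(1/k^2)$, valid down to the connectivity threshold. It also shows that a small change of the assignment rule restores consistency whenever $m\to\infty$.

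## 1 Introduction

Nearest neighbor clustering (von Luxburg et al., 2007; Bubeck and von Luxburg, 2009) simplifies a clustering problem by contracting it. One draws $m$ seeds from the $n$ data points, attaches every point to its closest seed, and searches only among partitions that keep these cells intact. The consistency proof uses a geometric fact: as $m$ grows, a typical point lies close to its seed. The proof is given for the Euclidean distance. The experiments on the normalized cut, however, form the cells with the commute distance of a neighborhood graph. They use about $\log n$ neighbors and $\log n$ seeds.

There is reason to doubt that such cells are small. Von Luxburg et al. (2010, 2014) showed that on sufficiently dense neighborhood graphs the rescaled commute distance between $i$ and $j$ is approximately $1/d_i+1/d_j$, where $d_i$ is the degree. Taken literally, this formula sends every point to the seed of largest degree. On the other hand, resistance in two dimensions grows logarithmically with distance. At logarithmic degree this effect has the same order as the degree terms (Avin and Ercal, 2007).

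A point thus faces a trade-off. By looking further away it pays a logarithmic price, but it sees more seeds, and among them some of unusually large degree. To find out which effect wins we need the exact constant in front of the logarithm. To count the winning seeds we need more, because raising a degree by one changes the distance only by about $1/k^2$.

We first compute the commute distance to this precision, simultaneously for all pairs of points. We then solve the trade-off. For uniform data, a typical point chooses roughly its $e^{\theta k}$-th closest seed, provided there are that many. If there are not, all points turn to the same few seeds. Finally we draw the consequences for consistency and repair the algorithm.

## 2 Nearest neighbor clustering with the commute distance

To avoid boundary effects we work on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$, with distance $|x-y|$ and discs $B(x,r)$. The points $X_1,\dots,X_n$ are drawn i.i.d. from a Lipschitz density $p$ with minimum $p_{\min}>0$ and maximum $p_{\max}$. Two points are joined by an edge if their distance is at most $r=r_n$. Put
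$$k:=\pi nr^2,\qquad k(x):=k\,p(x),\qquad k_i:=k(X_i),\qquad \rho_{ij}:=\max\{|X_i-X_j|,r\}.$$
Throughout we assume
$$r\to0\qquad\text{and}\qquad \liminf_{n\to\infty}\ k\,p_{\min}/\log n>1. \tag{1}$$
The constant 1 marks the connectivity threshold (cf. Penrose, 2003). For large $n$ we have $\log(1/r)\le\log n\le k\le n$.

Let $d_i$ be the degree of $X_i$, let $L$ be the unnormalized graph Laplacian, and let $L^\dagger$ be its pseudo-inverse. Up to a factor common to all pairs, the commute distance is
$$R_{ij}:=L^\dagger_{ii}+L^\dagger_{jj}-2L^\dagger_{ij}.$$
The seeds are $X_1,\dots,X_m$. We denote by $J(i)$ an index $j\le m$, $j\ne i$, that minimizes $R_{ij}$. The cell of seed $j$ consists of $X_j$ and all non-seeds with $J(i)=j$. Nearest neighbor clustering minimizes an objective function over the partitions into $K$ nonempty unions of cells.

We write "whp" for "with probability tending to 1". The constants $C$ and those hidden in $O(\cdot)$ may change from line to line, but do not depend on $n$.

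## 3 The commute distance on sparse graphs

**Theorem 1 (Entries of the pseudo-inverse Laplacian)** *Under (1) there is a constant $C$ such that whp, for all $i,j$,*
$$\Big|L^\dagger_{ij}-\frac{\mathbb 1_{i=j}}{d_i}-\frac4{k_i^2}\log\frac1{\rho_{ij}}\Big|\le\frac C{k^2}.$$
*Consequently, whp and uniformly in $i\neq j$,*
$$R_{ij}=\frac1{d_i}+\frac1{d_j}+\Big(\frac4{k_i^2}+\frac4{k_j^2}\Big)\log\frac{\rho_{ij}}r+O\Big(\frac1{k^2}\Big).$$

*Proof.* For functions on the sample write
$$\mathcal E(u,v):=\sum_{\text{edges }\{i,j\}}(u_i-u_j)(v_i-v_j),\qquad \mathcal E(v):=\mathcal E(v,v).$$
For deterministic functions on $\mathbb T$, let $\bar{\mathcal E}$ be the expectation of $\mathcal E$. We will approximate the potential of a unit charge, in energy, by a truncated logarithm.

Call a finite set *regular* if every disc of radius $r$ contains at most $C_0k$ of its points. For large $C_0$ the sample is regular whp, by the Chernoff bound.

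**Step 1: a local Poincaré inequality.** We claim that for some $\delta>0$, whp every disc of radius $r$ contains at least $\delta k$ points, and
$$\sum_{i,j:\,|X_i-X_j|\le10r}(v_i-v_j)^2\le C\,\mathcal E(v)\qquad\text{for all }v. \tag{2}$$
In particular, the graph is connected.

Choose $\beta<1$ and $\eta>0$ with $\beta kp_{\min}\ge(1+\eta)\log n$ for large $n$. Tile $\mathbb T$ by equal squares of side between $\varepsilon r/2$ and $\varepsilon r$, where $\varepsilon$ is small in terms of $\beta$. Call a tile *full* if it contains at least $\delta k$ points.

There are $O(n)$ unions of tiles of diameter at most $50r$. Such a union of area at least $\beta\pi r^2$ contains at least $(1+\eta)\log n$ points in expectation. If none of its tiles is full, it contains at most $C_\varepsilon\delta k$ points. For small $\delta$ this has probability at most $n^{-1-\eta/2}$. So whp each of these unions contains a full tile.

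Let $\mathcal Y$ be the set of centers of full tiles and put $r':=(1-2\varepsilon)r$. We obtain the following property.

$(*)$ If at most five disjoint open discs or half-discs of radius at most $r$ lie in a disc of radius $20r$ and have total area at least $\pi r'^2$, then one of them meets $\mathcal Y$.

Indeed, otherwise all but $O(\varepsilon r^2)$ of their area would be covered by tiles that are not full. By $(*)$, every disc of radius $r$ contains a full tile.

Link two points of $\mathcal Y$ if their distance is at most $r'$. The sample points in linked tiles are all adjacent. Let $y,y'\in\mathcal Y$ with $|y-y'|\le12r$, and suppose that they lie in different components $S,S'$ of $\mathcal Y\cap B(y,20r)$.

Both components must leave $B(y,19r)$. Otherwise the half-discs of radius $r'$ to the right of a component's rightmost point and to the left of its leftmost point would contradict $(*)$. Hence each of the five circles around $y$ with radii $13r,14r,\dots,17r$ contains a point within $r'/2$ of $S$ and a point within $r'/2$ of $S'$. The latter is further than $r'/2$ from $S$. By continuity, the circle contains a point $z$ at distance exactly $r'/2$ from $S$. The open disc $B(z,r'/2)$ misses $\mathcal Y$, since any point of $\mathcal Y$ in it would be linked to $S$ without belonging to $S$. These five discs are disjoint and have total area $5\pi r'^2/4$, contradicting $(*)$.

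It follows that any $X_i,X_j$ within distance $10r$ are joined through a chain of at most $C$ full tiles in $B(X_i,22r)$. Pick a uniformly random sample point in each tile, apply Cauchy–Schwarz along the resulting path, and average. This bounds $(v_i-v_j)^2$ by $C/k$ times the energy of the edges at $i$ and $j$, plus $C/k^2$ times the energy of the edges in $B(X_i,22r)$. Summing over the pairs and using regularity gives (2).

**Step 2: the truncated logarithm.** Let $\Lambda$ be the square grid of spacing $1/\lceil1/r\rceil$. For $a\in\Lambda$ put
$$\omega_a(z):=\frac r{\max\{|z-a|,r\}},\qquad h_a(z):=\log_+\frac1{4\max\{|z-a|,r\}},\qquad g_a:=\frac{4h_a}{k(a)^2}.$$
Over distances $O(r)$ from $z$, the function $h_a$ varies by $O(\omega_a(z))$ and $\omega_a$ varies by a bounded factor. Moreover,
$$\int\omega_a^2\le Cr^2\log(1/r)\le Cr^2k,\qquad \int\omega_a^4\le Cr^2.$$

We claim that for every Lipschitz function $\psi$,
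$$\bar{\mathcal E}(g_a,\psi)=\mu_a^{\rm in}(\psi)-\mu_a^{\rm out}(\psi)+O(\|\nabla\psi\|_1). \tag{3}$$
Here $\mu_a^{\rm in}$ is a probability measure on $B(a,2r)$, and $\mu_a^{\rm out}$ is a mixture of uniform distributions on circles of radius $1/4$.

To see this, write
$$\bar{\mathcal E}(h_a,\psi)=\tfrac12\iint_{|z-z'|\le r}(h_a(z)-h_a(z'))(\psi(z)-\psi(z'))\,n(n-1)p(z)p(z').$$
Since $(|z-a|+r)\,\omega_a(z)\le2r$, replacing $n(n-1)p(z)p(z')$ by $n^2p(a)^2$ costs $O(n^2r^4\|\nabla\psi\|_1)$. What remains is
$$n^2p(a)^2\int\psi(z)\int_{|y|\le r}(h_a(z)-h_a(z+y))\,dy\,dz.$$
By Jensen's formula for circular means, the inner integral is the convolution of $-\Delta h_a$ with
$$\kappa(y):=\int_0^r\varrho\log_+(\varrho/|y|)\,d\varrho.$$
This kernel is nonnegative, is supported in $B(0,r)$, and has integral $\pi r^4/8$. Finally, $-\Delta h_a$ is $2\pi$ times the difference of the uniform distributions on the circles of radii $r$ and $1/4$ around $a$. As $n^2p(a)^2\cdot2\pi\cdot\pi r^4/8=k(a)^2/4$, we get (3).

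**Step 3: concentration.** Fix $a,b\in\Lambda$ and put $w:=\omega_a^2+\omega_b^2$. Let $Z$ be a real function of finite point sets with two properties:

1. Deleting a point $z$ from a regular set changes $Z$ by $O(w(z))$.
2. On the sample, $\mathbb E|Z|=O(k)$.

Then the probability that the sample is regular and $|Z|>Ck$ is at most $n^{-3}$.

For the proof, give $\mathbb T^n$ the metric $\sum_{i:x_i\ne y_i}(w(x_i)+w(y_i))$. By Markov's inequality, the set of regular samples with $|Z|\le C_1k$ has probability at least $1/2$ for a suitable $C_1$. Let $\Phi$ be the distance to this set. The increments of its Doob martingale are bounded by $w(X_i)+\mathbb Ew(X_1)\le4$. Their conditional variances sum to at most $4n\,\mathbb Ew(X_1)^2\le Ck$. The martingale Bernstein inequality (Freedman, 1975) gives
$$\mathbb P(|\Phi-\mathbb E\Phi|>\lambda k)\le2\exp\Big(-\frac{\lambda^2k}{2C+8\lambda}\Big)\le n^{-3}$$
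for a large constant $\lambda$. Since $\Phi=0$ with probability at least $1/2$, it follows that $\mathbb P(\Phi>2\lambda k)\le n^{-3}$. Subsets of regular sets are regular, so $Z$ is $O(1)$-Lipschitz on regular samples. This proves the assertion.

We apply it to three statistics. We use the standard variance bound for U-statistics: if $W$ is symmetric and $|W(z,z')|\le u(z)\mathbb 1_{|z-z'|\le r}$, then
$$\operatorname{Var}\sum_{i\ne j}W(X_i,X_j)\le Cnk^2\int u^2.$$

*First,* let $Z=k^{-2}\sum_i(Lh_a)_i^2$. On regular sets $|(Lh_a)_i|\le Ck\,\omega_a(X_i)$. A deletion removes one of these values and changes $O(k)$ others by $O(\omega_a(z))$, so property 1 holds.

Given $X_i=z$, the variable $(Lh_a)_i$ has variance $O(k\,\omega_a(z)^2)$. Its mean is $O(k)$ on $B(a,2r)$ and $O(kr)$ elsewhere. The latter holds because either $h_a$ is harmonic on $B(z,r)$, where $p$ varies by $O(r)$, or $z$ is near the outer circle, where $\omega_a=O(r)$. Integrating gives property 2.

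*Second,* let $(\varphi_e)_{e\in\Lambda}$ be the bilinear hat functions of the grid. Let $T_{ee'}$ be
$$\tfrac12\sum_{i,j:\,|X_i-X_j|\le r}(h_a(X_i)-h_a(X_j))\,\varphi_e(X_i)\varphi_{e'}(X_j)$$
minus its expectation under the sample. It vanishes unless $|e-e'|\le4r$. Take $Z=k^{-3}\sum_{e,e'}T_{ee'}^2$. On regular sets $|T_{ee'}|\le Ck^2\omega_a(e)$, and a deletion changes $O(1)$ of these terms by $O(k\,\omega_a(z))$. This gives property 1. Property 2 follows from $\mathbb ET_{ee'}^2\le Ck^3\omega_a(e)^2$ and $\sum_e\omega_a(e)^2\le Ck$.

*Third,* let $Z=k^{-1}(\mathcal E-\bar{\mathcal E})(h_a,h_b)$. A deletion changes it by $O(\omega_a(z)\omega_b(z))$, and $\mathbb EZ^2\le Cn\int\omega_a^2\omega_b^2\le Ck$.

There are $O(n^2)$ pairs $a,b$. So whp, for all of them,
$$\sum_i(Lh_a)_i^2\le Ck^3,\qquad \sum_{e,e'}T_{ee'}^2\le Ck^4,\qquad |(\mathcal E-\bar{\mathcal E})(h_a,h_b)|\le Ck^2. \tag{4}$$
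The rest of the proof is deterministic.

**Step 4: approximation in energy.** Let $\nu_i$ be the uniform distribution on the neighbors of $i$, and put $u_i:=L^\dagger\nu_i$. Then $\mathcal E(u_i,v)=\nu_i(v)-\langle v\rangle$, where $\langle v\rangle$ is the sample mean. Choose $a\in\Lambda$ within distance $r$ of $X_i$. We show that
$$\mathcal E(u_i-g_a)\le C/k^2. \tag{5}$$

Given $v$, put $\epsilon:=\sqrt{\mathcal E(v)}/k$. Let $\hat v_e$ be the average of $v$ over the sample points in $B(e,r)$, and let $\psi:=\sum_e\hat v_e\varphi_e$. By Step 1 and Jensen's inequality,
$$\sum_{|e-e'|\le4r}(\hat v_e-\hat v_{e'})^2\le C\epsilon^2,\qquad \sum_j(v_j-\psi(X_j))^2\le Ck\epsilon^2,\qquad |\nu_i(v)-\hat v_a|\le C\epsilon.$$
The first bound yields $\|\nabla\psi\|_2\le C\epsilon$ and $\mu_a^{\rm in}(\psi)=\hat v_a+O(\epsilon)$.

Adding a constant to $v$, we may assume $\int\psi=0$. The Poincaré and trace inequalities on $\mathbb T$ then give $\|\psi\|_2+|\mu^{\rm out}_a(\psi)|\le C\epsilon$. By regularity,
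$$\frac1n\sum_j\psi(X_j)^2\le Cr^2\sum_e\hat v_e^2\le C\|\psi\|_2^2.$$
Hence $|\langle v\rangle|\le C\epsilon$, and so $\mathcal E(u_i,v)=\hat v_a+O(\epsilon)$.

On the other hand, $\psi(z)-\psi(z')=\sum_{e,e'}\varphi_e(z)\varphi_{e'}(z')(\hat v_e-\hat v_{e'})$. Therefore
$$\mathcal E(g_a,v)=\frac4{k(a)^2}\Big[\sum_j(Lh_a)_j(v_j-\psi(X_j))+\sum_{e,e'}T_{ee'}(\hat v_e-\hat v_{e'})\Big]+\bar{\mathcal E}(g_a,\psi).$$
The bracket is $O(k^2\epsilon)$ by (4) and Cauchy–Schwarz. The last term is $\hat v_a+O(\epsilon)$ by (3). Thus $|\mathcal E(u_i-g_a,v)|\le C\sqrt{\mathcal E(v)}/k$ for all $v$, which is (5).

**Step 5: the entries.** Let $a,b\in\Lambda$ be within distance $r$ of $X_i,X_j$, and put $\ell:=\log(1/\rho_{ij})$. Expanding $\mathcal E(u_i-g_a,u_j-g_b)$ and using (5),
$$\mathcal E(u_i,u_j)=\mathcal E(u_i,g_b)+\mathcal E(g_a,u_j)-\mathcal E(g_a,g_b)+O(k^{-2}).$$
On $B(X_i,3r)$ we have $h_b=\ell+O(1)$. The quantities $\langle h_b\rangle$, $\mu_a^{\rm out}(h_b)$ and $\|\nabla h_b\|_1$ are $O(1)$, the first by regularity. So up to $O(k^{-2})$, the first term on the right is $4\ell/k(b)^2$ and the second is $4\ell/k(a)^2$. By (3) and (4), $\mathcal E(g_a,g_b)$ is also $4\ell/k(b)^2$ up to this error. Since $k(a)=k_i(1+O(r))$ and $r\ell\le1$,
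$$\mathcal E(u_i,u_j)=4\ell/k_i^2+O(k^{-2}).$$

Finally, the unit vector $\mathbf e_i$ satisfies $L\mathbf e_i=d_i(\mathbf e_i-\nu_i)$, so $L^\dagger\mathbf e_i=u_i+(\mathbf e_i-\mathbf 1/n)/d_i$. Using this for both $i$ and $j$,
$$L^\dagger_{ij}=\mathcal E(u_i,u_j)+\frac{\mathbb 1_{i=j}-1/n}{d_i}+\frac{\nu_i(\{j\})-1/n}{d_j}.$$
All degrees are at least $\delta k-1$, which proves the first claim. The second follows on writing $2L^\dagger_{ij}=L^\dagger_{ij}+L^\dagger_{ji}$. ∎

## 4 The phase transition

We now specialize to logarithmic degree. Assume
$$k/\log n\to c\in(1/p_{\min},\infty),\qquad m\to\infty,\qquad \log m/\log n\to\gamma\in[0,1]. \tag{6}$$
Put $c(x):=c\,p(x)$ and $c_{\max}:=c\,p_{\max}$. Let $H(t):=t\log t-t+1$ for $t\ge1$, and define
$$D(u,\alpha):=u\,H^{-1}(\alpha/u).$$
This function is strictly increasing in both arguments. The largest of $n^\alpha$ degrees with mean $u\log n$ is about $D(u,\alpha)\log n$.

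A point with $c(x)=u$ sees about $n^{\gamma-\sigma}$ seeds within distance $n^{-\sigma/2}$. The rescaled cost of the best of them will turn out to be
$$F(u,\sigma):=\frac1{D(u,\gamma-\sigma)}+\frac{2-4\sigma}{u^2},\qquad0\le\sigma\le\gamma.$$
We have
$$\partial_\sigma F=\frac1{u^2}\Big(\frac1{t^2\log t}-4\Big),\qquad t=H^{-1}\Big(\frac{\gamma-\sigma}u\Big).$$
So $F(u,\cdot)$ is strictly convex with minimizer $(\gamma-\theta u)_+$, where
$$4t_*^2\log t_*=1,\qquad t_*\approx1.1923,\qquad\theta:=H(t_*)\approx0.0174.$$

The best distant seeds lie near the modes of $p$ and have cost $F_0:=F(c_{\max},0)=\min_xF(c(x),0)$. Accordingly we define the *local* and the *captured* region:
$$U:=\{x:\min_\sigma F(c(x),\sigma)<F_0\},\qquad V:=\{x:\min_\sigma F(c(x),\sigma)>F_0\ \text{ or }\ \theta c(x)>\gamma\}.$$
For $\theta u\le\gamma$ the minimum equals $(1/t_*+4\theta)/u+(2-4\gamma)/u^2$. Hence $U\cup V$ omits at most two level sets of $p$. For constant $p$, we have $U=\mathbb T$ if $\gamma>\theta c$ and $V=\mathbb T$ if $\gamma<\theta c$.

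**Theorem 2 (Phase transition of the cells)** *Assume (6) and let $\varepsilon>0$. Put $\sigma(x):=\gamma-\theta c(x)$ on $U$ and $\sigma(x):=0$ on $V$.*

1. *Whp, all but $\varepsilon n$ of the points $X_i\in U\cup V$ satisfy*
$$n^{-\sigma(X_i)/2-\varepsilon}\le|X_i-X_{J(i)}|\le n^{-\sigma(X_i)/2+\varepsilon}.$$
2. *Let $\gamma<1$. There are $N<\infty$ and $\delta>0$ such that for large $n$, with probability at least $1-\varepsilon$, some $N$ cells contain all but $\varepsilon n$ of the points in $V$. With probability at least $\delta$, a single cell does.*
3. *If $\gamma=0$, then whp a single cell contains at least $(1-\varepsilon)n$ points.*

*Proof.* Define the *score* $A_j:=1/d_j+4\log(1/r)/k_j^2$. By Theorem 1, whp for all $i\ne j$,
$$R_{ij}=A_i+A_j-\frac8{k_i^2}\log\frac1{\rho_{ij}}+O(k^{-2}), \tag{7}$$
and the same holds with $k_j$ in place of $k_i$.

**Step 1: extreme degrees.** By the binomial large deviation bounds, for $\alpha\in[0,1]$ and $\eta>0$ there is $\eta'>0$ with
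$$\mathbb P\big(d_j\ge(D(c(X_j),\alpha)+\eta)\log n\ \big|\ X_j\big)\le n^{-\alpha-\eta'}. \tag{8}$$

Conversely, let $\alpha>0$ and consider a deterministic disc containing $n^{\alpha+o(1)}$ seeds in expectation. Then whp one of its seeds has
$$d_j\ge(D(c(X_j),\alpha)-\eta)\log n. \tag{9}$$
To see this, reveal the first $\lceil m/\log n\rceil$ seeds. Whp $n^{\alpha+o(1)}$ of them lie in the disc, and by regularity $n^{\alpha+o(1)}$ of these have disjoint $r$-neighborhoods. The number of unrevealed points in each neighborhood reaches the level (9) with probability at least $n^{-\alpha+\eta''}$ for some $\eta''>0$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So the probability that all fail is at most the product of the failure probabilities, which tends to 0.

If $\gamma=0$, then (9) holds for any fixed disc with $\alpha=0$, by the law of large numbers. Neither (8) nor (9) is affected by conditioning on one further point.

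Apply (8) to all seeds, and (9) to small discs around a mode. Whp, uniformly in $j\le m$,
$$A_j\log n\ge F(c(X_j),0)-o(1),\qquad\min_{j\le m}A_j\log n=F_0+o(1). \tag{10}$$

**Step 2: the distance to the chosen seed.** Condition on $X_i=x$ and put $u:=c(x)$. For each seed $j\ne i$ define $\sigma_j>0$ by $\rho_{ij}=n^{-\sigma_j/2}$. By (7), $J(i)$ minimizes the cost
$$(R_{ij}-A_i)\log n=A_j\log n-4\sigma_j/u^2+o(1).$$
For each $\eta>0$, the following hold whp.

- The minimal cost is at most $F_0+o(1)$, by (10). For every fixed $\sigma\in(0,\gamma)$ it is at most $F(u,\sigma)+o(1)$, by (9) for the disc $B(x,n^{-\sigma/2})$.
- Seeds with $\sigma_j<\eta$ have cost at least $F_0-4\eta/u^2-o(1)$, by (10).
- All seeds have $\sigma_j\le\gamma+o(1)$. Those with $\sigma_j\ge\eta$ have cost at least $F(u,\min\{\sigma_j,\gamma\})-o(1)$. This follows from (8) and a union bound over the seeds in $B(x,n^{-\sigma/2})$, for $\sigma$ in an arbitrarily fine finite grid.

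If $x\in U$, the unique minimum of $F(u,\cdot)$ lies below $F_0$. Thus $\sigma_{J(i)}\to\gamma-\theta u$ in probability. If $x\in V$, then $F(u,\sigma)>F_0$ for all $\sigma\in(0,\gamma]$. Thus, in probability,
$$\sigma_{J(i)}\to0\qquad\text{and}\qquad A_{J(i)}\log n\to F_0. \tag{11}$$
Both limiting exponents are below 1, so whp $\rho_{iJ(i)}$ is the actual distance. Integrating over $x$ and applying Markov's inequality proves Part 1.

**Step 3: independent scores.** From now on $\gamma<1$, so only $o(n)$ points are seeds. Fix a small $\eta>0$ and call a seed a *contender* if $A_j\log n\le F_0+\eta$. By (11), all but $o(n)$ points of $V$ choose a contender. By (10), whp all contenders lie in
$$G:=\{x:F(c(x),0)\le F_0+2\eta\}.$$
This set shrinks to the set of modes as $\eta\to0$.

Call a seed *isolated* if no other seed is within distance $2r$. The expected number of pairs of seeds this close is $n^{2\gamma-1+o(1)}$. For $\gamma<1/2$ there are whp none. Otherwise apply (8) to these pairs with $\alpha=2\gamma-1<\gamma$. In either case, for small $\eta$, whp all contenders are isolated.

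Given the seeds, the $r$-neighborhoods of the isolated ones are disjoint and have total mass $O(mr^2)=o(1)$. A binomial law with success probability $q$ is within total variation distance $q$ of the Poisson law of the same mean (Barbour and Hall, 1984). We may therefore couple the degrees with conditionally independent Poisson variables $d'_j$ of means $(n-m)\int_{B(X_j,r)}p$, so that whp $d_j=d'_j$ for all isolated seeds.

Let $A'_j$ be the score computed from $d'_j$ if $X_j\in G$, and $A_j':=\infty$ otherwise. The $A'_j$ are i.i.d. The bound (8) also holds for $d'_j$. So whp the scores $A$ and $A'$ define the same contenders and agree on them.

**Step 4: gaps between the best scores.** Put $t:=H^{-1}(\gamma/c_{\max})$ and $k_{\max}:=kp_{\max}$. Fix $t<t_1<t_2$. For a Poisson variable $Y$ of large mean $\mu$ and an integer $q\le t_1\mu+1$,
$$\mathbb P(Y\ge q-1)=\mu^{-1}\,\mathbb E[Y\mathbb 1_{Y\ge q}]\le t_2\,\mathbb P(Y\ge q). \tag{12}$$
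Indeed, the weights of $Y$ decay geometrically beyond $t_1\mu$, so $\mathbb E[Y\mid Y\ge q]\le t_1\mu+O(1)$.

Let $a\ge(F_0-\eta)/\log n$ and $X_j\in G$. Then $A'_j\le a$ means
$$d'_j\ge y(a):=\big(a-4\log(1/r)/k_j^2\big)^{-1}.$$
Take $\eta$ so small that, for large $n$, $0<y(a)\le t_1\mathbb E[d_j'\mid X_j]$ and $k_j\ge(t/t_2)k_{\max}$. For $\lambda\ge0$ we have $y(a)-y(a+\lambda)\le\lambda t_2^2k_{\max}^2$. Iterating (12) and integrating over $X_j$ gives
$$\mathbb P(A'_j\le a+\lambda)\le t_2^{\,1+\lambda t_2^2k_{\max}^2}\ \mathbb P(A'_j<a). \tag{13}$$

Represent the $A'_j$ as quantiles of independent uniform variables, with order statistics $\xi_1<\dots<\xi_m$. Let $\lambda_q$ be the gap between the smallest and the $q$-th smallest score. By (10), whp we may use (13) with $a$ equal to the smallest score. This yields
$$\xi_q\le t_2^{\,1+\lambda_qt_2^2k_{\max}^2}\,\xi_1.$$

Suppose that a non-seed $i$ chooses the contender $j$ of rank $q$. Comparing $j$ with the best contender in (7) gives $8k_j^{-2}\log(1/\rho_{ij})\ge\lambda_q-C/k^2$. Hence
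$$\rho_{ij}^2\le Ce^{-k_j^2\lambda_q/4}\le CW_q,\qquad W_q:=\Big(\frac{t_2\xi_1}{\xi_q}\Big)^{\zeta},\qquad\zeta:=\frac{t^2}{4t_2^4\log t_2}. \tag{14}$$
By regularity, at most $CnW_q$ non-seeds choose this contender. These constants $C$ do not depend on $t_2$ or $\eta$.

The ratios $\xi_1/\xi_q$ have the joint law of $\Gamma_1/\Gamma_q$, where $\Gamma_q$ is the $q$-th partial sum of independent standard exponential variables. Recall that $\Gamma_q/q\to1$ almost surely.

**Step 5: counting cells.** Suppose first that $\gamma<\theta c_{\max}$. Then $4t^2\log t<1$, so we can choose $t_2$ with $\zeta>1$. The series $\sum_q(t_2\Gamma_1/\Gamma_q)^\zeta$ converges almost surely. For large $N$, its tail beyond $N$ is thus below $\varepsilon/(2C)$ with probability at least $1-\varepsilon/2$.

The sum over $q\ge2$ is at most $(t_2\Gamma_1)^\zeta\sum_{q\ge2}(\Gamma_q-\Gamma_1)^{-\zeta}$. The two factors are independent, so this is below $\varepsilon/(2C)$ with positive probability. This proves Part 2 in this case.

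If $\gamma=0$, then $V=\mathbb T$ and $t=1$. As $t_2\downarrow1$ we have $\zeta\to\infty$, and the sum over $q\ge2$ tends to 0 almost surely. This proves Part 3.

Finally, suppose that $\gamma\ge\theta c_{\max}$. Then $V$ contains no mode. Choose $\eta$ and $\rho_0>0$ so small that the part of $V$ within distance $\rho_0$ of $G$ has mass below $\varepsilon/2$. By (14), the other points of $V$ can choose a contender of rank $q$ only if $CW_q\ge\rho_0^2$. For large $N$, this excludes all $q>N$ with probability at least $1-\varepsilon/2$. With probability bounded away from 0, it excludes all $q\ge2$. ∎

Part 1 includes the case $m=n$, in which $J(i)$ is simply the nearest neighbor of $i$ in the commute distance. For uniform data this neighbor is typically at distance $n^{-(1-\theta c)/2+o(1)}$ if $c<1/\theta\approx57.5$, and at distance $n^{-o(1)}$ if $c>1/\theta$.

For $\gamma\le1/2$ the function $F$ decreases in $u$, so $U$ is an upper level set of $p$. The valleys of the density, where one would like to cut, are then the first regions to be captured.

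## 5 Consistency and a corrected assignment rule

We apply these results to the normalized cut with a fixed continuous similarity $s>0$ on $\mathbb T\times\mathbb T$. For a measurable partition $f$ into $K\ge2$ clusters of positive mass, let
$$\mathrm{Ncut}(f):=\sum_{l=1}^K\frac{\mathbb E[\mathbb 1_{f(X)=l}\mathbb 1_{f(Y)\ne l}\,s(X,Y)]}{\mathbb E[\mathbb 1_{f(X)=l}\,s(X,Y)]},$$
where $X,Y$ are independent with density $p$. Let $\mathrm{Ncut}^*$ be its infimum and $\mathrm{Ncut}_n$ its empirical version. Let $f_n$ be the nearest neighbor clustering for $\mathrm{Ncut}_n$.

The cells are defined only on the sample, so we call the algorithm *consistent* if $\mathrm{Ncut}_n(f_n)\to\mathrm{Ncut}^*$ in probability. The proof below also gives an extension of $f_n$ to $\mathbb T$ whose true value differs from $\mathrm{Ncut}_n(f_n)$ by $o(1)$.

**Theorem 3 (Consistency of nearest neighbor clustering on graphs)**

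1. *Under (6), the algorithm is consistent if $U$ has full measure.*
2. *Under (6) with $\gamma<1$, it is inconsistent if $V$ has full measure and $\mathrm{Ncut}^*<K-1$. For every density, $V=\mathbb T$ when $m=n^{o(1)}$.*
3. *Suppose that each non-seed $i$ is instead assigned to a seed $j$ maximizing $L^\dagger_{ij}$. Under (1), whp all these assignments satisfy $\rho_{ij}\le C\min_{l\le m}\rho_{il}$. The resulting algorithm is consistent whenever $m\to\infty$.*

*Proof.* There are maps $T_n$ that transport $p$ to the empirical measure and satisfy $\sup_x|T_n(x)-x|\to0$ in probability (García Trillos and Slepčev, 2015). Since $s$ is positive and uniformly continuous,
$$\mathrm{Ncut}(f\circ T_n)=(1+o(1))\,\mathrm{Ncut}_n(f)$$
uniformly over all partitions $f$ of the sample. Hence $\mathrm{Ncut}_n(f_n)\ge\mathrm{Ncut}^*-o(1)$, however the cells are formed.

Now suppose that all but $o(n)$ points lie within $o(1)$ of their seeds. Choose a nearly optimal $f$ whose clusters are finite unions of squares. Give each cell the label that $f$ gives to its seed. This labeling differs from $f$ on $o(n)$ points, so its empirical value tends to $\mathrm{Ncut}(f)$. The algorithm is therefore consistent, and Part 1 follows from Theorem 2.

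For Part 3, Theorem 1 shows that $L^\dagger_{ij}\ge L^\dagger_{il}$ implies $\log(1/\rho_{ij})\ge\log(1/\rho_{il})-C$. Moreover $\max_i\min_{l\le m}\rho_{il}\to0$ in probability, so the same argument applies.

For Part 2, fix $\varepsilon>0$. With probability bounded away from 0, one cell contains $(1-\varepsilon)n$ points. Then $K-1$ clusters have at most $\varepsilon n$ points each, and each of them contributes at least $1-\varepsilon\max s/\min s$ to $\mathrm{Ncut}_n$. For small $\varepsilon$, the sum exceeds $\mathrm{Ncut}^*$ by a constant. ∎

## 6 Discussion

The consistency of nearest neighbor clustering depends on the distance that forms the cells. Exhaustive search over the cells takes polynomial time only for $m=O(\log n)$. In our model, the commute distance then puts almost all points into one cell, which no choice of objective function can undo. Replacing $R_{ij}$ by $-L^\dagger_{ij}$ removes the problem at no extra cost. Subtracting only the degree terms, in the spirit of the amplified commute distance of von Luxburg et al. (2010), leaves the term $4\log(1/r)/k_j^2$. This term still favors seeds in regions of high density.

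The closest earlier estimates are the degree approximation of von Luxburg et al. (2010, 2014), which needs denser graphs, and the bounds of Avin and Ercal (2007), which give the resistance up to constant factors. Rupchin and Mucha (2026) study sparse geometric graphs and anticipate that both degrees and positions matter near the connectivity threshold. They describe the relation to Euclidean distance in this regime as open. Theorem 1 determines this relation for all pairs at once. At logarithmic degree its relative error is $O(1/\log n)$.

The use of $L^\dagger$ as a similarity is not new. It appears in Fouss et al. (2007) and underlies Poisson learning (Calder et al., 2020). The convergence rates of Bungert et al. (2024) for the latter are in integrated norms and require polynomially growing degrees. Our tiling argument follows a standard pattern (Penrose, 2003; Balogh et al., 2011), and measuring the distance to a likely set follows Talagrand (1995). The transition itself is analogous to freezing in the random energy model (Derrida, 1981).

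Our results concern unweighted $r$-neighborhood graphs on the two-dimensional torus. They do not cover the weighted $k$-nearest neighbor graphs or the higher-dimensional data of the original experiments. For uniform data, the critical case $\gamma=\theta c$ remains open. Finally, $\theta$ is small: $e^{\theta k}$ is below 3 even for $k=60$. Since Theorem 2 ignores factors $e^{o(k)}$, this is only suggestive, but it indicates that the collapse may be hard to see in simulations with uniform data.
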